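# How often can Bayes' rule be iterated?

Claude

*Autonomous unpublished manuscript*

## Entropy lower bounds and prescribed patterns of failure in the inverse Gaussian sequence space model

### Abstract

The η-th iterated posterior applies Bayes' rule η times to the same data. For the sieve priors of Loizeau's thesis, its contraction rate does not depend on η. We determine how far this extends in the Gaussian sequence space model, for arbitrary priors that depend on neither the noise level nor η.

First consider prediction loss, a fixed true parameter, and a rate $\varepsilon_n\downarrow0$ such that $n^{1-\gamma}\varepsilon_n^2$ is nondecreasing for some $\gamma>0$. All iterates contract at this rate if and only if the usual prior mass condition holds and a local entropy index of the prior vanishes. Contraction of the η-th iterate alone forces a local entropy bound at every relative resolution above $\eta^{-1/2}$. This threshold cannot be lowered.

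Next consider reconstruction loss, singular values $j^{-a}$ with $a>0$, and a Sobolev ellipsoid. For every set $S$ of positive integers we construct one prior whose η-th iterate has the minimax rate if $\eta\in S$, and is inconsistent at every point of the ellipsoid otherwise. For $a=0$, such a prior exists exactly when $S$ is an initial segment.

### List of notations

| Symbol | Meaning |
|---|---|
| $\mathbb N$ | the positive integers |
| $\Vert\cdot\Vert$, $\langle\cdot,\cdot\rangle$, $(e_j)$ | norm, inner product and canonical basis of $\ell^2$ |
| $B(r)$ | closed ball of $\ell^2$ with centre $0$ and radius $r$ |
| $\vert\sigma\vert$ | total mass of a measure $\sigma$ |
| $\mathbb P$, $\mathbb E$ | probability and expectation under the true parameter $\theta^\circ$ |
| $\Pi$, $\Pi_n^\eta$ | prior and iterated posterior |

# Chapter 1. Introduction

## 1.1 Statistical model

We observe
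$$Y_j=\lambda_j\theta_j^\circ+n^{-1/2}\xi_j,\qquad j\in\mathbb N,$$
where $\theta^\circ\in\ell^2$, the $\lambda_j\ne0$ are known and bounded, and the $\xi_j$ are independent standard normal variables. The model is *direct* if $\lambda\equiv1$.

For $\theta\in\ell^2$, put $x=(\lambda_j(\theta_j-\theta^\circ_j))_j$. The *prediction loss* is $\|x\|$ and the *reconstruction loss* is $\|\theta-\theta^\circ\|$. They coincide in the direct model.

## 1.2 Iteration procedure and contraction rates

A prior is a Borel probability measure $\Pi$ on $\ell^2$. **It depends on neither $n$ nor $\eta$.** Let $\mu$ be the law of $x$ under $\Pi$. For real $\eta>0$, set
$$Z_n^\eta(A)=\int_A\exp\Big(\eta\sqrt n\,\langle x,\xi\rangle-\frac{\eta n}2\|x\|^2\Big)\,\mu(dx),\qquad Z_n^\eta=Z_n^\eta(\ell^2).$$
Almost surely, the series $\langle x,\xi\rangle$ converges for $\mu$-almost every $x$.

The iterated posterior $\Pi_n^\eta$ has as its density with respect to $\Pi$ the above integrand divided by $Z_n^\eta$. For integer $\eta$, it results from $\eta$ applications of Bayes' rule. If $Z_n^\eta=\infty$, we count every posterior error probability as 1.

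**Assumption 1.2.1 Regular rate.** The sequence $\varepsilon_n>0$ decreases to 0, and $n^{1-\gamma}\varepsilon_n^2$ is nondecreasing for some $\gamma\in(0,1)$.

This assumption is in force throughout. Up to finitely many terms, it covers $n^{-s}(\log n)^p$ for $0<s<1/2$, as well as logarithmic rates. It excludes the parametric rate.

**Definition 1.2.1 Contraction set.** Let $\mathcal C$ be the set of $\eta>0$ such that
$$\lim_{K\to\infty}\limsup_{n\to\infty}\ \mathbb E\,\Pi_n^\eta(\|x\|>K\varepsilon_n)=0 .$$

The *prior mass condition* requires that, for some $C$ and all large $n$,
$$\mu(B(C\varepsilon_n))\ge e^{-Cn\varepsilon_n^2}.\tag{PM}$$

We say that a statement holds *for large $(n,r)$* if, for some $K$, it holds whenever $n\ge K$ and $r\ge K\varepsilon_n$. Limits in $(n,r)$ are taken in this sense, so that $nr^2\to\infty$ and $n\varepsilon_n^2=o(nr^2)$. For $m\le n$ we have $\varepsilon_n\le\varepsilon_m\le\sqrt{n/m}\,\varepsilon_n$. Hence largeness of $(n,r)$ is unaffected when $n$ changes by a bounded factor.

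**Definition 1.2.2 Entropy index.** For $\delta\in(0,1)$, let $H_\delta(r,t)$ be the logarithm of the least positive number of closed balls of radius $\delta r$ that cover $B(r)$ up to a set of $\mu$-mass at most $e^{-t}$. Put
$$h(\delta)=\limsup_{(n,r)}\frac{H_\delta(r,nr^2)}{nr^2}\in[0,\infty].$$

## 1.3 Existing central results

Bunke and Johannes (2005) study the limit $\eta\to\infty$. Building on Johannes, Simoni and Schenk (2015), Loizeau (Section 2.4) obtains the same contraction rate at every iteration number for particular Gaussian sieve priors. These depend on $n$, and the hierarchical one also depends on $\eta$. His Section 2.3.1 derives rates from posterior moments and suggests that this method applies more widely. The present work examines the scope of both observations.

For $\eta<1$, prior mass alone gives contraction (Walker and Hjort, 2001; Zhang, 2006; Bhattacharya, Pati and Yang, 2019). For $\eta=1$ it does not (Barron, Schervish and Wasserman, 1999). The standard remedy is a sieve condition (Ghosal, Ghosh and van der Vaart, 2000; Ghosal and van der Vaart, 2007). Up to constants, it asks for sets of $\mu$-mass at least $1-e^{-n\varepsilon_n^2}$ that are covered by $e^{Cn\varepsilon_n^2}$ balls of radius $\varepsilon_n$.

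Finiteness of $h$ is a local form of that condition, which implies $h\le 2C$. Indeed, for large $(m,r)$, take the least $n\ge m$ with $n\varepsilon_n^2\ge mr^2$. Then $n\varepsilon_n^2\le2mr^2$ and $\varepsilon_n\le\delta r$, so the $n$-th sieve provides the required cover.

Earlier converses concern other quantities. Barron (1988) characterises exponential consistency through tests, and Castillo (2008) derives lower bounds from small ball probabilities. We know of no earlier result deducing an entropy bound on an arbitrary prior from contraction at one parameter, nor of an analogue of Theorem 3.2.1.

Our main tool is a lower bound for a Gaussian soft maximum. Related minorations are due to Liu (2020) and to Chu and Raginsky (2025, 2026). Here we need an arbitrary reference measure and the exact leading constant, because the gain competes with the term $-\eta n\|x\|^2/2$. The proof borrows two ideas. One is to decompose a measure into weakly correlated pieces, as in Eldan (2018). The other is to combine a second moment with concentration, as in spin glass theory (Talagrand, 2011).

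## 1.4 Gaussian tools

Fubini's theorem gives
$$\mathbb E Z_n^\eta(A)=\int_A e^{\eta(\eta-1)n\|x\|^2/2}\,\mu(dx).\tag{1.1}$$
If $A\subset B(r)$ has positive mass and $\mu$-barycentre $\bar x$, Jensen's inequality gives
$$\log Z_n^\eta(A)\ge\log\mu(A)+\eta\sqrt n\,\langle\bar x,\xi\rangle-\eta nr^2/2.\tag{1.2}$$

We also use two classical results (Ledoux and Talagrand, 1991; Bogachev, 1998).

- **Concentration.** Let $F$ be measurable, with $|F(\xi+v)-F(\xi)|\le L\|v\|$ for $v\in\ell^2$. Then, for $u,s>0$,
$$\mathbb P(F>\operatorname{med}F+Lu)\le e^{-u^2/2},\qquad \log\mathbb Ee^{sF}\le s\mathbb EF+s^2L^2/2.$$
- **Sudakov minoration.** If $z_1,\dots,z_N\in\ell^2$ have mutual distances at least $d$, then $\mathbb E\max_i\langle z_i,\xi\rangle\ge c_0d\sqrt{\log N}$, where $c_0>0$ is universal.

# Chapter 2. Necessary and sufficient conditions for iterated contraction

This chapter concerns prediction loss at a fixed $\theta^\circ$. Section 2.1 collects elementary facts about $\mathcal C$. Section 2.2 shows that large entropy forces a large normalising constant. Section 2.3 deduces the characterisation, and Section 2.4 gives two examples, the second of which proves sharpness.

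## 2.1 The critical number of iterations

**Lemma 2.1.1 Consequences of contraction.** Let $\eta\in\mathcal C$. Then (PM) holds. Moreover, for each $\kappa>0$ there is $c>0$ such that, for large $(n,r)$,
$$\mathbb P\big(Z_n^\eta(B(r))>e^{\kappa nr^2}\big)\le e^{-cnr^2},\qquad \mathbb E\log Z_n^\eta(B(r))\le\kappa nr^2.\tag{2.1}$$

**Proof of Lemma 2.1.1.** Put $r_n=K\varepsilon_n$. For a suitable $K$ and all large $n$, contraction gives $Z_n^\eta\le2Z_n^\eta(B(r_n))$ with probability at least $0.9$. By (1.1) and Markov's inequality, with probability at least $0.8$,
$$0<Z_n^\eta\le20\,\mu(B(r_n))\,e^{\eta^2nr_n^2/2}.\tag{2.2}$$
So the median of $\log Z_n^\eta(B(r))$ is at most $Cn\varepsilon_n^2$. This function of $\xi$ is $\eta\sqrt n\,r$-Lipschitz, and concentration yields (2.1).

By (1.2), $Z_n^\eta\ge\mu(B(2r_n))e^{-2\eta nr_n^2}$ with probability at least $1/2$. This event meets the event (2.2). Since $r_{\lceil n/2\rceil}\le2r_n$, the finite numbers $\varphi_n=-\log\mu(B(r_n))$ satisfy
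$$\varphi_n\le\varphi_{\lceil n/2\rceil}+C'n\varepsilon_n^2$$
for large $n$. Replacing $n\ge2$ by $\lceil n/2\rceil$ multiplies $n\varepsilon_n^2$ by at most $(2/3)^\gamma$. Iterating therefore gives $\varphi_n=O(n\varepsilon_n^2)$. □

**Lemma 2.1.2 Shell criterion.** Assume (PM). Suppose that, for some $\rho\in(0,1)$, some $c>0$ and large $(n,r)$,
$$\mathbb P\big(Z_n^\eta(B(r)\setminus B(\rho r))>e^{-cnr^2}\big)\le e^{-cnr^2}.$$
Then $Z_n^\eta<\infty$ almost surely for large $n$, and there is $c'>0$ such that
$$\mathbb E\,\Pi_n^\eta(\|x\|>r)\le e^{-c'nr^2}\quad\text{for large }(n,r).\tag{2.3}$$
In particular, $\eta\in\mathcal C$.

**Proof of Lemma 2.1.2.** Apply the hypothesis at the radii $r\rho^{-i}$, $i\ge1$. The Borel–Cantelli lemma gives finiteness. A union bound gives $Z_n^\eta(B(r)^c)\le e^{-cnr^2}$ outside an event of probability $e^{-cnr^2}$.

By (PM) and (1.2), $\log Z_n^\eta\ge\eta\sqrt n\langle\bar x,\xi\rangle-o(nr^2)$ with $\|\bar x\|\le r$. Hence $Z_n^\eta\ge e^{-cnr^2/2}$ outside an event of probability $\exp(-c^2nr^2/(32\eta^2))$. Dividing the two bounds proves (2.3). □

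**Proposition 2.1.1 Shape of the contraction set.** The set $\mathcal C$ is nonempty if and only if (PM) holds. It is then an interval containing $(0,1)$, and (2.3) holds for every $0<\eta<\eta^\star:=\sup\mathcal C$.

**Proof of Proposition 2.1.1.** Necessity of (PM) is in Lemma 2.1.1. Assume (PM), and let $A=B(r)\setminus B(r/2)$. For $\eta<1$, (1.1) and Markov's inequality verify the shell criterion with $c=\eta(1-\eta)/16$.

Now let $1\le\eta<\eta'$ with $\eta'\in\mathcal C$. Write $\eta=(1-\alpha)/2+\alpha\eta'$, where $0<\alpha<1$. By Hölder's inequality,
$$Z_n^\eta(A)\le Z_n^{1/2}(A)^{1-\alpha}\,Z_n^{\eta'}(B(r))^\alpha .$$
Outside an event of probability $e^{-cnr^2}$, we have $Z_n^{1/2}(A)\le e^{-nr^2/64}$ and, by (2.1), $Z_n^{\eta'}(B(r))\le e^{(1-\alpha)nr^2/128}$. Then $Z_n^\eta(A)\le e^{-(1-\alpha)nr^2/128}$, and Lemma 2.1.2 applies. □

Integrating (2.3) gives $\mathbb E\int\|x\|^p\,d\Pi_n^\eta=O(\varepsilon_n^p)$ for every $p>0$. The moment method therefore recovers the rate at every $\eta<\eta^\star$. Example 2.4.2 shows that it can fail at $\eta^\star$, even when that iterate contracts.

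## 2.2 A lower bound for the normalising constant

The decomposition of the prior rests on the following observation: localising a measure at a mode of its Gaussian smoothing makes it sub-Gaussian.

**Lemma 2.2.1 Localisation at a mode.** Let $\sigma\neq0$ be a finite measure on $B(R)$, and let $L>0$. There is $z\in B(R)$ such that $\sigma'(dx)=e^{-L\|x-z\|^2/2}\sigma(dx)$ satisfies
$$|\sigma'|\ge e^{-LR^2/2}|\sigma|,\qquad \int e^{\langle x-z,v\rangle}\sigma'(dx)\le|\sigma'|\,e^{\|v\|^2/(2L)}\quad\text{for all }v\in\ell^2 .$$

**Proof of Lemma 2.2.1.** Let $G(z)=\int e^{-L\|x-z\|^2/2}\sigma(dx)$. Projecting $z$ onto $B(R)$ does not decrease $G$. By weak lower semicontinuity of the norm and the reverse Fatou lemma, $G$ is weakly sequentially upper semicontinuous. It therefore attains its global maximum at some $z\in B(R)$. The two claims follow from $G(z)\ge G(0)$ and $G(z+v/L)\le G(z)$. □

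The next bound is non-asymptotic, so it also applies to priors that depend on $n$ and $\eta$.

**Theorem 2.2.1 Entropy lower bound.** Let $\eta,r,t>0$, $\delta\in(0,1)$ and $s\in(0,1]$. Put $Q=\eta^2nr^2$. If $t+1\le Q$ and $H_\delta(r,t)>2s^{-4}Q$, then
$$\mathbb E\log Z_n^\eta(B(r))\ \ge\ \frac12\Big(\delta^2-\frac1\eta\Big)Q-5sQ-t-2 .$$

**Proof of Theorem 2.2.1.** Restrict $\mu$ to $B(r)$ and rescale $x$ by the factor $\eta\sqrt n$. Then $\mu$ is a measure of mass at most 1 on $B(R)$, where $R^2=Q$. The integrand becomes $\exp(\langle x,\xi\rangle-\|x\|^2/(2\eta))$.

*Step 1: decomposition.* Put $L=s^{-4}$ and $N=\lceil(t+1)e^{LQ/2}\rceil$. Apply Lemma 2.2.1 to $\mu$, subtract the resulting measure, and repeat on the remainder. Stop after $N$ steps, or earlier if nothing remains. This gives measures $\sigma_i$ with centres $z_i$, such that $\sum_i\sigma_i\le\mu$. The mass left over is at most
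$$(1-e^{-LQ/2})^N\le e^{-t-1}.$$

Let $U$ be the set of points of $B(R)$ at distance more than $\delta R$ from every $z_i$. Since $\log N\le t+1+LQ/2\le2LQ$, the entropy hypothesis gives $\mu(U)>e^{-t}$.

Call $i$ *good* if $\sigma_i(U)\ge e^{-t-1}|\sigma_i|$. The other indices together give $U$ mass at most $e^{-t-1}$. Thus
$$W:=\sum_{i\text{ good}}\sigma_i(U)\ge e^{-t}-2e^{-t-1}\ge e^{-t-2}.$$
For good $i$, let $\nu_i$ be the normalised restriction of $\sigma_i$ to $U$.

*Step 2: one good piece.* Drop the index $i$. We have $\nu\le e^{t+1}\sigma/|\sigma|$. For $\|v\|\le2R$ and $p=s^{-2}\geq 1$, Jensen's inequality and Lemma 2.2.1 give
$$\log\int e^{\langle x-z,v\rangle}d\nu\le\frac1p\log\int e^{p\langle x-z,v\rangle}d\nu\le\frac{t+1}p+\frac{p\|v\|^2}{2L}\le3s^2Q.\tag{2.4}$$

Define
$$F=\log\int e^{\langle x-z,\xi\rangle-\|x-z\|^2/2}\,\nu(dx),\qquad\psi(u)=\log\mathbb Ee^{uF}.$$
Then $\psi(1)=0$. Taking $v=x'-z$ in (2.4) shows that
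$$\psi(2)=\log\iint e^{\langle x-z,x'-z\rangle}\,\nu(dx)\nu(dx')\le3s^2Q .$$
Convexity of $\psi$ gives $\psi(s)\ge-(1-s)\psi(2)\ge-3s^2Q$. As $F$ is $2R$-Lipschitz, concentration gives $\psi(s)\le s\mathbb EF+2s^2Q$. Hence $\mathbb EF\ge-5sQ$.

*Step 3: summation.* On $U$ we have $\|x-z_i\|^2>\delta^2Q$ and $\|x\|^2\le Q$. Therefore
$$\log\int e^{\langle x,\xi\rangle-\|x\|^2/(2\eta)}\,\nu_i(dx)\ge\langle z_i,\xi\rangle+F_i+\frac12\Big(\delta^2-\frac1\eta\Big)Q .$$
Since $\mu\ge\sum_{i\text{ good}}\sigma_i(U)\nu_i$, concavity of the logarithm gives
$$\log Z_n^\eta(B(r))\ge\log W+\sum_{i\text{ good}}\frac{\sigma_i(U)}W\big(\langle z_i,\xi\rangle+F_i\big)+\frac12\Big(\delta^2-\frac1\eta\Big)Q .$$
Taking expectations completes the proof. □

## 2.3 Characterisation by the entropy index

The resolution $\eta^{-1/2}$ appears in both the necessary and the sufficient condition below.

**Theorem 2.3.1 Critical resolution.** Let $\eta\ge1$ and $\delta\in(0,1)$.

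1. If $\eta\in\mathcal C$ and $\delta>\eta^{-1/2}$, then $h(\delta)<\infty$.
2. If (PM) holds, $h(\delta)<\infty$ and
$$\eta\delta^2+2\sqrt{\eta(\eta-1)h(\delta)}<1,$$
then $\eta\in\mathcal C$. In particular, under (PM) it suffices that $h(\delta)=0$ for some $\delta<\eta^{-1/2}$.

**Proof of Theorem 2.3.1.** *Part 1.* Put $\Delta=\delta^2-1/\eta$. For large $(m,r)$, take
$$t=mr^2,\qquad n=\lceil8m/(\Delta\eta^2)\rceil,\qquad s=\Delta/40 .$$
Then $8t/\Delta\le Q\le16t/\Delta$ and $t+1\le Q$. If $H_\delta(r,t)>2s^{-4}Q$, Theorem 2.2.1 gives $\mathbb E\log Z_n^\eta(B(r))\ge\Delta Q/4-2$. This contradicts (2.1). Hence $h(\delta)\le32\cdot40^4\Delta^{-5}$.

*Part 2.* Choose $h'>h(\delta)$, $\tau>\eta(\eta-1)/2$, $\rho\in(0,1)$ and $\kappa>0$ such that
$$\sqrt{2h'\tau}+\eta\delta^2/2+3\kappa<\rho^2/2 .$$
Use the definition of $h$ at $(\lceil\tau n\rceil,r)$. For large $(n,r)$, at most $e^{h'\tau nr^2}$ balls of radius $\delta r$ cover $B(r)$ up to a set $D\subset B(r)$ with $\mu(D)\le e^{-\tau nr^2}$. By projection, we may take their centres $z_i$ in $B(r)$. Let $z(x)$ be the first centre within distance $\delta r$ of $x$.

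For $A=B(r)\setminus B(\rho r)$,
$$Z_n^\eta(A\setminus D)\le\exp\Big(\eta\sqrt n\max_i\langle z_i,\xi\rangle-\frac{\eta\rho^2nr^2}2\Big)\int_{A\setminus D}e^{\eta\sqrt n\langle x-z(x),\xi\rangle}\mu(dx).$$
By a union bound, the maximum exceeds $(\sqrt{2h'\tau}+\kappa)\sqrt n\,r^2$ with probability at most $e^{-\kappa^2nr^2/2}$. By Markov's inequality, the integral exceeds $\exp((\eta^2\delta^2/2+\eta\kappa)nr^2)$ with probability at most $e^{-\eta\kappa nr^2}$. Outside these events, $Z_n^\eta(A\setminus D)\le e^{-\eta\kappa nr^2}$.

Finally, (1.1) gives $\mathbb EZ_n^\eta(D)\le\exp(-(\tau-\eta(\eta-1)/2)nr^2)$. Markov's inequality and Lemma 2.1.2 conclude the proof. □

For instance, contraction of the twice iterated posterior already forces both (PM) and the local sieve condition $h(3/4)<\infty$.

**Theorem 2.3.2 Priors whose rate survives iteration.** For every prior, every $\theta^\circ$ and every rate satisfying Assumption 1.2.1:

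1. $\mathcal C$ contains some real $\eta>1$ if and only if (PM) holds and $h(\delta)<\infty$ for some $\delta\in(0,1)$.
2. $\mathcal C$ contains every $\eta\in\mathbb N$ if and only if (PM) holds and $h(\delta)=0$ for every $\delta\in(0,1)$.

**Proof of Theorem 2.3.2.** Lemma 2.1.1 and Theorem 2.3.1 give everything except the necessity of $h\equiv0$.

Suppose that $\mathbb N\subset\mathcal C$ and $h(\delta)>\kappa>0$. Theorem 2.3.1, applied with $\eta>16/\delta^2$, provides a finite $D>h(\delta/4)$. There are arbitrarily large $(m,r)$ for which $H_\delta(r,t)\ge\kappa t$, where $t=mr^2$.

By the definition of $h(\delta/4)$, used at $(2m,r)$, at most $e^{2Dt}$ balls of radius $\delta r/4$ cover $B(r)$ up to mass $e^{-2t}$. Intersect them with $B(r)$, and keep only the cells of mass at least $e^{-(2D+2)t}$. These cover $B(r)$ up to mass $2e^{-2t}\le e^{-t}$. Each cell is closed and convex, so it contains its barycentre.

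Take a maximal $\delta r/2$-separated set $\bar x_1,\dots,\bar x_N$ of these barycentres. The balls of radius $\delta r$ around them cover all the retained cells, so $\log N\ge\kappa t$. Sudakov minoration gives
$$\mathbb E\max_i\langle\bar x_i,\xi\rangle\ge\sqrt{\omega m}\;r^2,\qquad\omega=c_0^2\delta^2\kappa/4 .$$

Set $n=\lfloor\omega m\rfloor\ge\omega m/2$. Applying (1.2) to each of the $N$ corresponding cells yields
$$\mathbb E\log Z_n^\eta(B(r))\ge-(2D+2)t+\eta nr^2-\frac{\eta nr^2}2\ge\Big(\frac{\eta\omega}4-2D-2\Big)t .$$
Neither $\omega$ nor $D$ depends on this $\eta$. For a sufficiently large integer $\eta$, the right side is at least $t\ge nr^2/\omega$. This contradicts (2.1). □

## 2.4 Application examples in the direct model

**Example 2.4.1 Hierarchical Gaussian sieve priors.** Let $M$ have any law on $\mathbb N$. Given $M$, let $\theta_1,\dots,\theta_M$ be independent standard normal variables, and let the other coordinates vanish. Then $h\equiv0$ at every $\theta^\circ$. Consequently, each iterate contracts at rate $\varepsilon_n$ if and only if (PM) holds.

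**Proof of Example 2.4.1.** Fix $\kappa>0$, and put $t=nr^2$ and $m=\lceil\kappa t\rceil$. The part of $B(r)$ corresponding to $M\le m$ lies in an affine space of dimension $m$. It is covered by $(3/\delta)^m$ balls of radius $\delta r$.

Given $M>m$, bound the density of the first $m$ coordinates by $(2\pi)^{-m/2}$. For large $n$, the probability of $B(r)$ is then at most
$$(er^2/m)^{m/2}\le(e/(\kappa n))^{\kappa t/2}\le e^{-t}.$$
Thus $h(\delta)\le\kappa\log(3/\delta)$ for every $\kappa>0$. □

The second example uses heavy tails, in the spirit of Barron, Schervish and Wasserman (1999).

**Example 2.4.2 Sharpness.** Let $\theta^\circ=0$ and $q\ge0$. For $j\ge3$, let $p_j$ be probabilities proportional to $1/(j\log j\,(\log\log j)^2)$. Let $\Pi$ put mass $1/2$ at $0$ and mass $p_j/2$ at $qe_1+e_j$. Then:

1. Every $0<\eta<1+q^2$ belongs to $\mathcal C$.
2. $h(\delta)=\infty$ whenever $\delta^2(1+q^2)<1$.
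3. For $q=0$, the ordinary posterior contracts at every rate. Yet, for some $c>0$, $\int\|\theta\|\,d\Pi_n^1\ge c/\log n$ with probability tending to one.

**Proof of Example 2.4.2.** Let $T$ be the posterior odds against $\theta=0$. Part 1 follows from
$$\mathbb E[T\mid\xi_1]=\exp\big(\eta\sqrt n\,q\xi_1+\eta(\eta-1-q^2)n/2\big).$$

For part 2, take $r=\sqrt{1+q^2}$. The mean squared distance from any point to $k$ of the nonzero atoms is at least $1-1/k$. So a ball of radius $\delta r<1$ contains boundedly many atoms. For large $N$, any $N$ such balls leave mass at least $c/\log\log N$ uncovered. Hence $H_\delta(r,t)/t\to\infty$.

For part 3, write $T=\sum_jp_jW_j$ with $W_j=e^{\sqrt n\xi_j-n/2}$. Each $W_j$ has mean one and tends to zero, so $T\to0$ in probability. The sum over $j>e^{2n}$ has mean of order $1/\log n$ and variance $O(e^{-n})$. Chebyshev's inequality gives $T\ge c/\log n$ with probability tending to one. The posterior first moment is $T/(1+T)$. □

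Given $\eta\ge1$ and $\delta<\eta^{-1/2}$, choose $q$ with $\eta<1+q^2<\delta^{-2}$. Then $\eta\in\mathcal C$ although $h(\delta)=\infty$. The threshold in part 1 of Theorem 2.3.1 therefore cannot be lowered. We make no claim at $\delta=\eta^{-1/2}$ itself.

# Chapter 3. Minimax optimality along a prescribed set of iterations

We now turn to reconstruction loss and integer $\eta$. Section 3.1 records the conjugate calculations. Section 3.2 shows that any positive polynomial degree of ill-posedness destroys the interval structure of Proposition 2.1.1. Section 3.3 settles the direct case.

Fix $a\ge0$ and $\beta>0$, and put
$$\lambda_j=j^{-a},\qquad\Theta_\beta=\Big\{\theta:\sum_jj^{2\beta}\theta_j^2\le1\Big\},\qquad\Phi_n=n^{-2\beta/(2\beta+2a+1)} .$$
The sequence $\Phi_n$ is the minimax rate over $\Theta_\beta$ for squared reconstruction loss. The centred Gaussian prior with variances $v_j=j^{-1-2\beta}$ attains it (Knapik, van der Vaart and van Zanten, 2011). We call this the *base prior*.

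**Definition 3.0.1 Realisable sets.** A set $S\subset\mathbb N$ is *realisable* if there is one prior, with $Z_n^\eta<\infty$ almost surely for all $n,\eta\in\mathbb N$ and $\theta^\circ\in\Theta_\beta$, that has both properties below.

- For each $\eta\in S$,
$$\lim_{K\to\infty}\limsup_{n\to\infty}\sup_{\theta^\circ\in\Theta_\beta}\mathbb E\,\Pi_n^\eta\big(\|\theta-\theta^\circ\|^2>K\Phi_n\big)=0 .$$
- For each $\eta\in\mathbb N\setminus S$, there is $c>0$ such that
$$\limsup_{n\to\infty}\inf_{\theta^\circ\in\Theta_\beta}\mathbb E\,\Pi_n^\eta\big(\|\theta-\theta^\circ\|>c\big)=1 .$$

## 3.1 Conditionally Gaussian priors

Suppose that, given some hyper-parameters, the $\theta_j$ are independent with laws $\mathcal N(m_j,V_j)$. Put $w_j=\eta n\lambda_j^2V_j/(1+\eta n\lambda_j^2V_j)$. Coordinate $j$ multiplies the posterior weight of the hyper-parameters by
$$(1-w_j)^{1/2}\exp\big(-\tfrac12(1-w_j)\,\eta n\,(Y_j-\lambda_jm_j)^2\big).\tag{3.1}$$
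Given the hyper-parameters, a posterior draw satisfies
$$\theta_j-\theta_j^\circ=(1-w_j)m_j+R_j,\qquad R_j=-(1-w_j)\theta^\circ_j+\frac{w_j\xi_j+\sqrt{w_j/\eta}\,\zeta_j}{\lambda_j\sqrt n},\tag{3.2}$$
where the $\zeta_j$ are new independent standard normal variables.

**Lemma 3.1.1 Cost of enlarged variances.** Fix $\eta\ge1$, a set $J\subset\mathbb N$ and numbers $v_j^+\ge v_j$. Consider the event that $V_j\in[v_j,v_j^+]$ for $j\in J$ and $V_j=v_j$ for $j\notin J$. On this event, $\|R\|^2$ is bounded by a random variable whose expectation is at most
$$C\Phi_n+C\sum_{j\in J}\min(j^{2a}/n,\ v_j^+),$$
uniformly over $\Theta_\beta$. The constant $C$ depends only on $a,\beta,\eta$.

**Proof of Lemma 3.1.1.** Put $j_*=n^{1/(2a+2\beta+1)}$. Since $1-w_j\le\min(1,(j/j_*)^{2a+2\beta+1})$, we have $\sum_j(1-w_j)^2(\theta_j^\circ)^2\le j_*^{-2\beta}=\Phi_n$.

The square of the random term in $R_j$ is at most $2(\xi_j^2+\zeta_j^2)\min(j^{2a}/n,\eta V_j)$. Replace $V_j$ by its deterministic upper bound, and use $\sum_j\min(j^{2a}/n,v_j)=O(\Phi_n)$. □

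In particular, the base prior realises $S=\mathbb N$.

Both priors below consist of independent finite groups of coordinates. For every $C$, they make $\exp(C\sum_jx_j^2)$ integrable once finitely many groups are omitted, as does the base prior. By (1.1), the remaining groups have a finite normalising constant. The likelihood of the omitted coordinates is bounded in $\theta$. Hence every iterate exists, and the groups remain independent under it.

## 3.2 First application example: the ill-posed model

**Theorem 3.2.1 Every pattern occurs.** If $a>0$ and $\beta>0$, then every $S\subset\mathbb N$ is realisable.

For example, there is a prior that is minimax rate optimal when the number of iterations is prime, and inconsistent otherwise.

The construction uses two hyper-parameters per group. Under the posterior, the first reads the product $\eta n$. The second reads the actual noise level, so together they identify $\eta$. When they identify a value outside $S$, they shift a coordinate that the data cannot yet resolve.

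**Proof of Theorem 3.2.1.** Assume $S\ne\mathbb N$. Let $(b_k)$ be a sequence in $\mathbb N\setminus S$ that takes each value of this set infinitely often.

*Step 1: the prior.* Put $\kappa_k=1/(32b_k)$ and $d_k=(2^kb_k)^4$. Starting from $f_0=0$, choose integers $j_k,N_k,f_k$ recursively.

Take $j_k>\max(d_k,f_{k-1})$ so large that the greatest multiple $N_k$ of $b_k$ not exceeding $j_k^{2a+2\beta}$ is positive and satisfies
$$d_kj_k^{2a}\le2^{-k}N_k\Phi_{N_k}.\tag{3.3}$$
This is possible because $(2a+2\beta)(2a+1)/(2a+2\beta+1)>2a$. Then take $f_k>j_k+2d_k$ such that
$$N_k\lambda_{f_k}^2\le1,\qquad f_k^{-\beta}\le1/4 .$$
This last choice is the only use of $a>0$.

Group $k$ consists of the coordinate $j_k$, the next two blocks $I_k,I_k'$ of $d_k$ coordinates each, and the coordinate $f_k$. Coordinates outside these groups keep the base prior. From now on we drop the index $k$ from $b,\kappa,d,N,f,I,I'$. Put $v_j^+=\lambda_j^{-2}/N$ for $j_k\le j\le j_k+2d$, so that $v_j^+/v_j\ge j_k$.

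Independently for each group, draw $(\ell,\ell')\in\{0,1,2\}^2$ with probability proportional to
$$\exp\Big(\frac d2\Big[\frac\ell2-\ell'\Big(\frac b2-\log2\Big)-\kappa(\ell-1)^2-\kappa(\ell'-1)^2\Big]\Big).$$
Call the group *active* if $\ell=\ell'=1$. Given $(\ell,\ell')$, the coordinates are independent, with the following laws.

- Coordinate $j_k$ has law $\mathcal N\big((\ell d\,v_{j_k}^+)^{1/2},v_{j_k}^+\big)$.
- In the first $\ell'$ of the blocks $I,I'$, coordinate $j$ has law $\mathcal N(0,v_j^+)$. In the remaining blocks it has law $\mathcal N(0,v_j)$.
- Coordinate $f$ has law $\mathcal N(1,v_f)$ if the group is active, and $\mathcal N(0,v_f)$ otherwise.

Comparing $\ell=1$ with $\ell=2$ shows that the prior probability of activity is at most $e^{-d/8}$. So almost surely only finitely many groups are active. By (3.3), the variances and the other squared means are dominated by a fixed summable sequence. The prior therefore lives on $\ell^2$.

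Since also $\sum_k\lambda_{f_k}^2<\infty$, the conditional mean of $x$ is bounded in norm. Together with the bound on the variances, this gives the integrability used in Section 3.1.

*Step 2: posterior weights.* Fix $\eta$, and put $u=\eta n/N$ and $w=u/(1+u)$. Let $\Omega_k$ be the event that the four numbers
$$|\xi_{j_k}|,\qquad|\xi_f|,\qquad\big|\|\xi_I\|-\sqrt d\big|,\qquad\big|\|\xi_{I'}\|-\sqrt d\big|$$
are all at most $d^{1/4}$. Their second moments are at most $1,1,2,2$, so $\mathbb P(\Omega_k^c)\le6d^{-1/2}$. The estimates in this step hold on $\Omega_k$, uniformly in $n$ and $\theta^\circ\in\Theta_\beta$, with constants depending only on $\eta$.

By (3.1), coordinate $j_k$ contributes $-\frac w2(y-\sqrt{\ell d})^2$ to the log-weight, up to a constant, where $y=\sqrt N\,Y_{j_k}$. We have $|wy|\le1+\sqrt\eta\,|\xi_{j_k}|$. Relative to $\ell=0$, the contribution is therefore
$$-\ell dw/2+O(d^{3/4}).$$

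Suppose that $w\le3/4$, so that $u\le3$. On either block, $\sum_j n\lambda_j^2(\theta^\circ_j)^2\le3$, and hence $\sum_j nY_j^2=d+O(d^{3/4})$. The values $w_j$ corresponding to the base variances satisfy $w_j\le-\log(1-w_j)\le3/j_k\le3/d$. By (3.1), enlarging the variances of one block changes the log-weight by
$$\frac12\sum_j\Big[\eta(w-w_j)nY_j^2+\log\frac{1-w}{1-w_j}\Big]=\frac d2\big[\eta w+\log(1-w)\big]+O(d^{3/4}).\tag{3.4}$$

Put $g^2=(1-w_f)\eta n\lambda_f^2$ with $g>0$. If the group is active, coordinate $f$ adds
$$F=g^2\big(\theta_f^\circ-\tfrac12\big)+g\sqrt{\eta(1-w_f)}\,\xi_f$$
to the log-weight. Since $|\theta_f^\circ|\le1/4$, we always have $F\le\eta\xi_f^2\le\eta\sqrt d$. If $u=1$, then $g\le1$, so $|F|=O(d^{1/4})$.

Define
$$D=\tfrac12-w,\qquad D'=\eta w-\tfrac b2+\log(2(1-w)).$$
Up to a constant, the posterior log-weight of $(\ell,\ell')$ is $P(\ell)+P'(\ell')+F\mathbb 1_{\{\ell=\ell'=1\}}$, where
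$$\begin{aligned}P(\ell)&=\tfrac d2\big[\ell D-\kappa(\ell-1)^2\big]+O(d^{3/4})&&\text{for all }n,\\ P'(\ell')&=\tfrac d2\big[\ell'D'-\kappa(\ell'-1)^2\big]+O(d^{3/4})&&\text{if }w\le3/4 .\end{aligned}\tag{3.5}$$
The errors are $o(d\kappa)$ as $k\to\infty$, because $d^{1/4}\kappa=2^k/32$.

*Step 3: $\eta\in S$.* Here $|\eta-b|\ge1$ for every $k$. If $|D|<2\kappa$, then $7/16\le w\le 9/16$ and
$$|D'|\ge|\eta-b|w-b|D|-|\log(1+2D)|\ge\tfrac7{16}-\tfrac1{16}-\tfrac17>2\kappa .$$
So for every $n$, either $|D|\ge2\kappa$, or $w\le3/4$ and $|D'|\ge2\kappa$. Moving the corresponding hyper-parameter from 1 to the appropriate value, 0 or 2, increases its main term in (3.5) by at least $d\kappa/2$. For all large $k$, it follows that
$$\sup_n\sup_{\theta^\circ\in\Theta_\beta}\mathbb E\,\Pi_n^\eta(\text{group }k\text{ is active})\le e^{-d_k\kappa_k/4}+6d_k^{-1/2}.\tag{3.6}$$
The right side is summable in $k$.

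We now bound the terms of (3.2). The enlarged variances of group $k$ contribute at most a constant multiple of
$$\frac{d_kj_k^{2a}}{\max(n,N_k)}\le2^{-k}\Phi_n$$
in Lemma 3.1.1. The inequality follows from (3.3), since $\Phi_n$ decreases and $n\Phi_n$ increases. The squared mean term at $j_k$ obeys the same bound, because $(1-w)/N=1/(N+\eta n)$. So all terms other than the mean terms at the coordinates $f_k$ have total expected square $O(\Phi_n)$.

For any fixed $k_0$, the squared mean terms at $f_1,\dots,f_{k_0}$ sum to $O(n^{-2})=o(\Phi_n)$. By (3.6), the later ones all vanish outside an event whose probability tends to zero as $k_0\to\infty$, uniformly in $n$ and $\theta^\circ$. Markov's inequality gives the minimax statement.

*Step 4: $\eta\notin S$.* Let $k\to\infty$ along the indices with $b_k=\eta$, and take $n=N_k/\eta$. Then $u=1$ and $D=D'=0$. By (3.5), on $\Omega_k$ the group is active with posterior probability at least $1-8e^{-d\kappa/4}$.

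Moreover, $w_f\le v_f\to0$, and the random term of $R_f$ has second moment at most $2\eta v_f$. When the group is active, (3.2) thus gives $\theta_f-\theta_f^\circ\ge3/4-o_P(1)$, uniformly over $\Theta_\beta$. The inconsistency statement follows with $c=1/2$. □

## 3.3 Second application example: the direct model

**Theorem 3.3.1 Only initial segments occur.** If $a=0$ and $\beta>0$, the realisable sets are exactly $\emptyset$, $\mathbb N$ and the sets $\{1,\dots,b\}$ with $b\in\mathbb N$.

**Proof of Theorem 3.3.1.** Necessity is Proposition 2.1.1 with $\varepsilon_n^2=\Phi_n$. The base prior realises $\mathbb N$, and the point mass at $2e_1$ realises $\emptyset$.

For the set $\{1,\dots,b\}$, note that
$$G(\eta):=\max_{0\le w<1}\big[\eta w+\log(1-w)\big]=\eta-1-\log\eta$$
is strictly increasing on $[1,\infty)$. Choose $\Gamma$ with $G(b)<\Gamma<G(b+1)$.

Start from the base prior. Independently for each $d=2^k$, with prior odds $e^{-\Gamma d/2}$, replace the variances on the block $I=(d,2d]$ by $1/d$. Almost surely, finitely many blocks are enlarged. The integrability used in Section 3.1 holds because $(1-2C/d)^{-d/2}$ stays bounded as $d\to\infty$ and the prior odds are summable.

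Fix $\eta$, put $u=\eta n/d$ and $w=u/(1+u)$, and work on the event $|\|\xi_I\|-\sqrt d|\le d^{1/4}$. Its complement has probability at most $2d^{-1/2}$. The log Bayes factor $\mathcal B$ for enlargement is the left side of (3.4). We have
$$\sum_{j\in I}\eta(w-w_j)nY_j^2\le2\eta\|\xi_I\|^2+2\sum_{j\in I}\frac{(\theta_j^\circ)^2}{v_j}\le(8\eta+4)d$$
and
$$\frac{1-w_j}{1-w}\ge\frac{1+u}{1+ud^{-2\beta}}\ge\frac12\min(u,d^{2\beta}).$$
Thus $\mathcal B\le0$ for large $d$ whenever $u\ge U:=2e^{8\eta+4}$.

For $u\le U$, we have $w_j\le Ud^{-2\beta}$ and $n\sum_{j\in I}(\theta_j^\circ)^2\le Ud^{1-2\beta}$. Hence, uniformly in such $u$ and in $\theta^\circ$,
$$\mathcal B=\tfrac d2\big[\eta w+\log(1-w)\big]+o(d).$$

If $\eta\le b$, the expected posterior probability of enlargement is at most $e^{-cd}+2d^{-1/2}$ for large $d$, uniformly in $n$ and $\theta^\circ$. This is summable over the blocks. Any fixed number of enlarged blocks costs $O(1/n)$ in Lemma 3.1.1. The minimax statement follows as in Step 3 above.

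If $\eta>b$, take $n=\lceil d(\eta-1)/\eta\rceil$. Then $w\to1-1/\eta$ and $\mathcal B=dG(\eta)/2+o(d)$. So the block is enlarged with posterior probability tending to one. Given enlargement, its $d$ coordinates are independent normal variables, each with variance $(1-w)/d$. Whatever their means, $\|\theta-\theta^\circ\|^2>1/(2\eta)$ with probability tending to one, uniformly over $\Theta_\beta$. □

# Bibliography

Barron, A. R. (1988). The exponential convergence of posterior probabilities with implications for Bayes estimators of density functions. Technical Report 7, University of Illinois.

Barron, A., Schervish, M. J. and Wasserman, L. (1999). The consistency of posterior distributions in nonparametric problems. *Annals of Statistics*, 27:536–561.

Bhattacharya, A., Pati, D. and Yang, Y. (2019). Bayesian fractional posteriors. *Annals of Statistics*, 47:39–66.

Bogachev, V. I. (1998). *Gaussian Measures*. American Mathematical Society.

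Bunke, O. and Johannes, J. (2005). Selfinformative limits of Bayes estimates and generalized maximum likelihood. *Statistics*, 39:483–502.

Castillo, I. (2008). Lower bounds for posterior rates with Gaussian process priors. *Electronic Journal of Statistics*, 2:1281–1299.

Chu, Y. and Raginsky, M. (2025). Talagrand meets Talagrand: upper and lower bounds on expected soft maxima of Gaussian processes with finite index sets. arXiv:2502.06709.

Chu, Y. and Raginsky, M. (2026). Upper and lower bounds on expected soft maxima of Gaussian processes. arXiv:2606.22611.

Eldan, R. (2018). Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. arXiv:1811.11530.

Ghosal, S., Ghosh, J. K. and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. *Annals of Statistics*, 28:500–531.

Ghosal, S. and van der Vaart, A. W. (2007). Convergence rates of posterior distributions for noniid observations. *Annals of Statistics*, 35:192–223.

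Johannes, J., Simoni, A. and Schenk, R. (2015). Adaptive Bayesian estimation in indirect Gaussian sequence space models. arXiv:1502.00184.

Knapik, B. T., van der Vaart, A. W. and van Zanten, J. H. (2011). Bayesian inverse problems with Gaussian priors. *Annals of Statistics*, 39:2626–2657.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Liu, J. (2020). Minoration via mixed volumes and Cover's problem for general channels. arXiv:2012.14521.

Loizeau, X. *Oracle and minimax optimality of Bayesian and frequentist methods for linear statistical ill-posed inverse problems under L²-loss*. Draft dissertation, Universität Heidelberg. Section numbers cited above refer to this draft.

Talagrand, M. (2011). *Mean Field Models for Spin Glasses*. Springer.

Walker, S. and Hjort, N. L. (2001). On Bayesian consistency. *Journal of the Royal Statistical Society B*, 63:811–821.

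Zhang, T. (2006). From ε-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Annals of Statistics*, 34:2180–2210.
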